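# Dual Gauge Programs over Convex Sets, with a Sharp Bound on the Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A gauge program asks for the least value $z^*$ of a closed gauge $f$ over a nonempty closed convex set $X\subset\mathbb R^n$ that excludes the origin. Freund proved that $z^*$ and the value $v^*$ of the gauge dual are reciprocal when $X$ is a polyhedron and the unit ball $C$ of $f$ and its polar have closed projections. This paper shows, without either hypothesis, that
$$1\le z^*v^*\le\kappa(C)\,\kappa(X)$$
whenever $z^*$ and $v^*$ are finite. The constants lie in $[1,\infty]$ and measure how far the projections of each set are from being closed. Each equals the worst gap that its set produces when the other set is polyhedral, and the bound is sharp for every pair of finite constants. We also give separate conditions on $f$ and $X$ for the existence of optimal solutions and for the degenerate values $0$ and $\infty$. Each is necessary if its conclusion is to hold against all polyhedral data. The theory is applied to composite gauges and to convex polynomial constraints.

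**Key words:** gauge duality, antipolar, duality gap, projection, recession direction.

## Introduction

Let $f$ be a closed gauge on $\mathbb R^n$, with unit ball $C$ and polar $f^\circ$. Let $X$ be a nonempty closed convex set with $0\notin X$, and let $X'=\{y\mid y^Tx\ge1\text{ for all }x\in X\}$ be its antipolar. The dual gauge programs of Freund [4] are
$$\text{P:}\quad z^*=\inf_{x\in X}f(x),\qquad\qquad \text{D:}\quad v^*=\inf_{y\in X'}f^\circ(y).$$
A convex set has the *projection property* if all its linear images are closed. Freund's main result [4, Theorem 2] assumes that $X$ is a polyhedron and that $f$ satisfies the *projection qualification*, meaning that $C$ and $C^\circ$ have this property. It concludes:

- **(F1)** If $z^*$ and $v^*$ are finite, then $z^*v^*=1$ and both are attained.
- **(F2)** $z^*=\infty$ if and only if $v^*=0$.
- **(F3)** $v^*=\infty$ if and only if $z^*=0$.

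For nonlinear constraints, Freund [4, Theorem 2A] uses relative interior conditions on both programs. Friedlander, Macêdo and Pong [5, Corollary 5.2] and Aravkin et al. [1, Theorem 3.4] show that, when both values are finite, such a condition on one program closes the gap and makes the other program solvable. Facial reduction, due to Borwein and Wolkowicz [3] and recently extended by Scott [12], avoids qualifications by modifying the dual. Shapiro and Nemirovski [13] and Lourenço [8] study cones that admit no gap under any linear data for which both programs are feasible. The closest geometric result is Klee's theorem [6] that finite intersections preserve the projection property; see also Martínez-Legaz, Noll and Sosa [9].

This paper keeps the dual D unchanged and allows any $f$ and $X$. When both values are finite, the gap $z^*v^*$ is at most the product of two constants, possibly infinite, one depending on $f$ and the other on $X$. The first is exactly the worst gap of $f$ over polyhedra, and the second is exactly the worst gap of $X$ under polyhedral gauges.

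The other conclusions separate in the same way. Each of (F1), (F2), (F3) holds for $(f,X)$ as soon as it holds for $f$ with every polyhedron and for $X$ with every polyhedral gauge. Our qualifications are therefore the weakest that are imposed separately on $f$ and $X$ and admit all polyhedral data. They need not be necessary for an individual pair $(f,X)$. We also determine, in the same sense, when $v^*=\infty$ forces a primal solution of value zero. An example in [4] shows that the projection qualification does not ensure this.

Section 1 fixes notation and proves two lemmas. Section 2 presents the duality theorem, and Section 3 its converse. Section 4 gives rules for bounding the constants. It then derives a dual for convex polynomial constraints that has one multiplier per constraint and, for a large class of gauges, no gap. The appendix states the outside results that are used.

## 1. Preliminaries

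A gauge is a nonnegative, positively homogeneous convex function that vanishes at the origin; it may take the value $\infty$. A *unit ball* is a closed convex set containing the origin. Closed gauges correspond to unit balls through $C=\{x\mid f(x)\le1\}$. The polar $f^\circ(y)=\sup_{x\in C}y^Tx$ has unit ball $C^\circ$, and $f^{\circ\circ}=f$ [11, §§14–15]. We put $\operatorname{cone}S=\bigcup_{t>0}tS$, so that $\operatorname{dom}f=\operatorname{cone}C$. The letters $N$ and $L$ denote linear subspaces.

A *constraint set* is a nonempty closed convex set $X$ with $0\notin X$ and $tX\subset X$ for $t\ge1$. Its antipolar is also a constraint set, and $X''=X$ [4, Lemma 3].

**Remark 1.** If $T$ is nonempty, closed and convex and $0\notin T$, then $\hat T=\bigcup_{t\ge1}tT$ is a constraint set. It is closed because $T$ is bounded away from $0$. Replacing $T$ by $\hat T$ changes neither the antipolar, nor the value of P, nor its solvability. If $T$ is a polyhedron, so are $\hat T$ and $T'$.

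We therefore assume from now on that $X$ is a constraint set; in the abstract, $\kappa(X)$ refers to $\hat X$. The dual of D is then P.

**Remark 2.** The convex sets $X+N$ and $\operatorname{cl}(X+N)$ are preserved by multiplication by $t\ge1$. They are also preserved by adding $sx$, where $x\in X$ and $s\ge0$, because $p+sx$ is $1+s$ times a convex combination of $p$ and $x$.

As in [4], a feasible point is *strongly feasible* if its objective value is finite. Strongly feasible points satisfy $1\le y^Tx\le f(x)f^\circ(y)$. Hence $z^*\ge1/v^*$, with the conventions $1/0=\infty$ and $1/\infty=0$.

**Lemma 1.** If $0<u<\infty$ and $u\ge1/v^*$, then $uC$ and $X$ are at distance zero.

PROOF: Otherwise (A1) of the appendix gives $\eta$ with $0\le uf^\circ(\eta)<\inf_{x\in X}\eta^Tx$. Scale $\eta$ so that the infimum is $1$. Then $\eta\in X'$ and $f^\circ(\eta)<1/u\le v^*$, a contradiction. ∎

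**Lemma 2.** Let $S$ and $T$ be nonempty convex sets at distance zero, and suppose $\operatorname{cl}(S+N)$ and $\operatorname{cl}(T+N)$ are disjoint. Then these two closed sets have a common recession direction $d\notin N$. Moreover, if $r>0$ and $\operatorname{cl}(rS+N)$ misses $\operatorname{cl}(T+N)$, then $rS$ misses $T+N+\mathbb Rd$.

PROOF: Orthogonal projection onto $N^\perp$ gives points $p_k\in(S+N)\cap N^\perp$ and $q_k\in T+N$ with $p_k-q_k\to0$. Since the closures are disjoint, $\|p_k\|\to\infty$. Along a subsequence, $p_k/\|p_k\|$ and $q_k/\|p_k\|$ tend to a unit vector $d\in N^\perp$. By (A2), $d$ is a common recession direction.

Now suppose $p=q+sd$ with $p\in rS$ and $q\in T+N$. If $s\ge0$, then $p$ lies in both $\operatorname{cl}(rS+N)$ and $\operatorname{cl}(T+N)$. If $s\le0$, then $q$ does. ∎

## 2. Dual Gauge Programs over Convex Sets

The definitions below treat unit balls and constraint sets together. For $\alpha\ge1$, put
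$$C^\#=C^\circ,\quad C[\alpha]=\alpha C,\qquad\qquad X^\#=X',\quad X[\alpha]=\alpha^{-1}X.$$
In both cases $S[\alpha]$ contains $S$ and grows with $\alpha$. A pair $(x,y)$ is *admissible* for $S$ if
$$x\in\operatorname{cone}S,\qquad y\in\operatorname{cone}S^\#,\qquad y^Tx>0.$$
A strongly feasible pair for P and D is admissible for both $C$ and $X$.

The set $S$ is **$\alpha$-closed** at an admissible pair $(x,y)$ if
$$[w,tx]\cap(S[\alpha]+N)\ne\emptyset\tag{1}$$
for every $N\subset y^\perp$, every $w\in\operatorname{cl}(S+N)$ with $y^Tw>0$, and every $t>0$. Here $[w,tx]$ is the line segment from $w$ to $tx$.

Let $\kappa(S;x,y)\in[1,\infty]$ be the infimum of all such $\alpha$. Let $\kappa(S)$ be its supremum over admissible pairs, or $1$ if there are none. These notions are unchanged by positive scaling of $x$ and $y$.

The set $S$ has the **ray property** if
$$\operatorname{cl}(S+N)\subset\operatorname{cone}S+N\tag{2}$$
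for every $N$. When $S$ is a constraint set, (2) is required only for $N$ disjoint from $S$.

The projection property says that $S+N$ is closed for every $N$, so it implies both (2) and (1) with $\alpha=1$.

For strongly feasible $x,y$ and a subspace $N\subset y^\perp$, define
$$\varphi_N(w)=\inf\{f(w+h+sx)\mid h\in N,\ s\ge0\}.$$
This is a gauge, not necessarily closed, and $\varphi_N\le f$.

**Lemma 3.** Let $x,y$ be strongly feasible and $N\subset y^\perp$.

(a) Suppose $C$ is $\alpha$-closed at $(x,y)$. If $r>0$, $w\in\operatorname{cl}(rC+N)$ and $y^Tw>0$, then $\varphi_N(w)\le\alpha r$.

(b) Suppose $X$ is $\beta$-closed at $(x,y)$. If $w\in\operatorname{cl}(X+N)$ and $\delta>0$, then $\beta w+\delta x\in X+N$.

(c) Suppose both closedness assumptions hold and $f\ge z^*$ on $X+N$. If $r>0$ and $\operatorname{cl}(rC+N)$ meets $\operatorname{cl}(X+N)$, then $z^*\le\alpha\beta r$.

PROOF: (a) By homogeneity take $r=1$. For each $t>0$ there is $\lambda\in[0,1]$ with $(1-\lambda)w+\lambda tx\in\alpha C+N$. Multiplying by $y^T$ gives $\lambda t\le\alpha f^\circ(y)$, so $\lambda\to0$ as $t\to\infty$. For $\lambda<1$ we have $\varphi_N(w)\le\alpha/(1-\lambda)$, and (a) follows.

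(b) Here $y^Tw\ge1$. For each $t>0$ there is $\lambda\in[0,1]$ with $\beta(1-\lambda)w+\beta\lambda tx\in X+N$. Multiplying by $y^T$ gives
$$\beta(1-\lambda)\,y^Tw\ge1-\beta t\,y^Tx.$$
Thus $1-\lambda$ stays bounded away from $0$ as $t\to0$. By Remark 2 we may divide by $1-\lambda$, obtaining $\beta w+\delta_tx\in X+N$ with $\delta_t\to0$. For small $t$, add $(\delta-\delta_t)x$.

(c) By Remark 2, $\varphi_N\ge z^*$ on $X+N$. A common point $w$ has $y^Tw\ge1$. Hence (a) and (b) give, for every $\delta>0$,
$$z^*\le\varphi_N(\beta w+\delta x)\le\alpha\beta r+\delta f(x).\qquad∎$$

The proof of the main theorem removes common recession directions one at a time. This is a classical device, used for example in [9, Theorem 1] and, in dual form, in facial reduction [3]. The point here is that each step preserves the primal value even when the projections are not closed, so the factor $\alpha\beta$ enters only once.

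**Theorem 1.** Let $f$ be a closed gauge and $X$ a constraint set.

(i) If $x$ and $y$ are strongly feasible for P and D, then
$$1\le z^*v^*\le\kappa(C;x,y)\,\kappa(X;x,y)\le\kappa(C)\,\kappa(X).$$

(ii) If, in addition, $C$ and $X$ are $1$-closed at $(x,y)$, then $z^*v^*=1$ and P has an optimal solution.

(iii) If $C$ and $X$ have the ray property, then $z^*=\infty$ if and only if $v^*=0$.

(iv) If $\operatorname{dom}f^\circ$ is polyhedral, $X$ has the ray property, and $v^*=\infty$, then $f$ vanishes at some point of $X$.

Each statement also holds with P and D interchanged, that is, with $f^\circ,C^\circ,X',(y,x)$ in place of $f,C,X,(x,y)$.

PROOF: Note first that if $y$ is strongly feasible and $N\subset y^\perp$, then $y^T(\cdot)$ is bounded above on $\operatorname{cl}(C+N)$ and below on $\operatorname{cl}(X+N)$. Every common recession direction of these sets therefore lies in $y^\perp$.

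(i) Only the middle inequality needs proof, and we may assume that both constants in it are finite. Let $C$ be $\alpha$-closed and $X$ be $\beta$-closed at $(x,y)$, and put $u=1/v^*\in(0,\infty)$. Choose $N\subset y^\perp$ of largest dimension such that
$$f\ge z^*\quad\text{on }X+N.\tag{3}$$
The zero subspace satisfies (3), so $N$ exists. By Lemma 3(c), it suffices to show that $\operatorname{cl}(uC+N)$ meets $\operatorname{cl}(X+N)$.

Suppose it does not. Lemmas 1 and 2 give a common recession direction $d\notin N$, and $y^Td=0$. We show that $N+\mathbb Rd$ satisfies (3), contrary to the choice of $N$. Let $p=q+sd$, where $q\in X+N$, $s\in\mathbb R$ and $f(p)<\infty$. Since $y^Tp\ge1$, we have $f(p)>0$.

*Case $s\le0$.* For every $\tau\ge0$, the point $p+\tau d$ lies in $\operatorname{cl}(f(p)C+N)$. Lemma 3(a) gives $\varphi_N(p+\tau d)\le\alpha f(p)$. A convex function that is bounded above on $[0,\infty)$ is nonincreasing there. Using (3) and Remark 2,
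$$z^*\le\varphi_N(q)=\varphi_N(p+|s|d)\le\varphi_N(p)\le f(p).$$

*Case $s>0$.* For every $\tau\ge0$, Lemma 3(b) gives $\beta(q+\tau d)+x\in X+N$. Let $0<\theta<1$, and put $\mu=1-\theta+\theta\beta$ and $\tau=\mu s/(\theta\beta)$. By convexity, $X+N$ contains
$$(1-\theta)q+\theta\big(\beta(q+\tau d)+x\big)=\mu p+\theta x.$$
Hence $z^*\le\mu f(p)+\theta f(x)$. Letting $\theta\to0$ gives $z^*\le f(p)$. This proves (i).

(ii) By (i), $z^*=1/v^*$; call this number $u$. Suppose P has no optimal solution, so that $uC$ misses $X$. Choose $N\subset y^\perp$ of largest dimension such that $uC$ misses $X+N$. Then (3) holds, and Lemma 3(c) gives
$$\operatorname{cl}(rC+N)\cap\operatorname{cl}(X+N)=\emptyset\qquad(0<r<u).\tag{4}$$
There is, however, a point $w\in\operatorname{cl}(uC+N)\cap\operatorname{cl}(X+N)$, since otherwise Lemmas 1 and 2 would enlarge $N$ within $y^\perp$. Note that $y^Tw\ge1$.

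Apply (1) to $C$ at $w/u$, with $t=2/u$. For some $\lambda\in[0,1]$,
$$p=(1-\lambda)w+2\lambda x\in uC+N.$$
The point $p/(1+\lambda)$ is a convex combination of $w$ and $x$, so it lies in $\operatorname{cl}(X+N)$. It also lies in $\frac{u}{1+\lambda}C+N$. By (4), $\lambda=0$, and so $w\in uC+N$.

Next apply (1) to $X$ at $w$, with $t=u/(2f(x))$. For some $\lambda\in[0,1]$, the point $(1-\lambda)w+\lambda tx$ lies in $X+N$. Because $tx\in(u/2)C$, it also lies in $\operatorname{cl}\big((1-\lambda/2)uC+N\big)$. Again (4) forces $\lambda=0$, and so $w\in X+N$.

Thus $uC$ meets $X+N$, a contradiction.

(iii) If $v^*=0$, then $z^*=\infty$ by weak duality. Suppose that $z^*=\infty$ and $v^*>0$. Choose $N$ of largest dimension such that $\operatorname{cone}C$ misses $X+N$. Since $0\in\operatorname{cone}C$, the subspace $N$ misses $X$.

For every $r>0$, the sets $\operatorname{cl}(rC+N)$ and $\operatorname{cl}(X+N)$ are disjoint. Indeed, by (2), a positive multiple of a common point would lie in both $\operatorname{cone}C+N$ and $X+N$. Take $u$ as in Lemma 1 and apply Lemma 2 to $uC$ and $X$. It gives $d\notin N$ such that $rC$ misses $X+N+\mathbb Rd$ for all $r>0$. This contradicts the choice of $N$.

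(iv) The cone $Z=\{x\mid f(x)=0\}$ is the polar of $\operatorname{dom}f^\circ$. Thus $Z$ is polyhedral and $Z^\circ=\operatorname{dom}f^\circ$. Consider the gauge program with unit ball $Z$ and constraint set $X$. Its dual value is $\infty$, because $X'$ misses $Z^\circ$. By (iii) its primal value is finite, so $X$ meets $Z$.

The last assertion holds because the dual of D is P. ∎

Both kinds of hypothesis in the earlier gauge duality theorems imply $1$-closedness.

**Remark 3.** Let $S$ be a unit ball or a constraint set.

(a) Suppose $S$ has the projection property, or $S=\hat T$ where $T$ has it. Then $S$ has the ray property and is $1$-closed at every admissible pair.

(b) If $(x,y)$ is admissible and $y\in\operatorname{ri}(\operatorname{cone}S^\#)$, then $S$ is $1$-closed at $(x,y)$.

PROOF: (a) Only $S=\hat T$ needs an argument. Every $N$ occurring in (1) or (2) misses $S$. So $T+N$ is closed and excludes the origin, and $S+N=\widehat{T+N}$ is closed by Remark 1.

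(b) Let $N\subset y^\perp$, and let $d\in N$ be a recession direction of $S$. The linear function $\eta\mapsto\eta^Td$ does not change sign on $\operatorname{cone}S^\#$. It vanishes at the relative interior point $y$, and hence on all of $S^\#$. Since $S=S^{\#\#}$, we get $S+\mathbb Rd=S$. By (A3), $S+N$ is closed. ∎

With Remark 3(a), Theorem 1 recovers (F1)–(F3) under Freund's hypotheses. With Remark 3(b) and the inclusion $\operatorname{ri}X\subset\operatorname{ri}(\operatorname{cone}X)$, it recovers [4, Theorem 2A] and, for closed gauges, [5, Corollary 5.2].

The product bound is sharp already in $\mathbb R^3$.

**Example 1.** For real numbers $a,b\ge1$, let
$$f(x)=\max\{x_3,\ ax_3-\sqrt{x_1x_2}\}\ \text{ if }x\ge0,\qquad f(x)=\infty\ \text{ otherwise},$$
$$X=\{x\mid x_1\le0,\ x_2\ge0,\ bx_3\ge1,\ x_3+\sqrt{-x_1x_2}\ge1\}.$$
The strongly feasible points are $(0,x_2,x_3)$ with $x_2\ge0$ and $x_3\ge1$, so $z^*=a$. The dual point $(0,0,b)$ shows that $v^*\le b$.

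The points $(1/k,\,a^2k,\,1/b)$ have $f=1/b$, while $(-1/k,\,a^2k,\,1/b)\in X$. Every strongly feasible dual point $\eta$ therefore satisfies $1\le f^\circ(\eta)/b-2\eta_1/k$ for all $k\ge1$. Hence $v^*=b$, and $z^*v^*=ab$.

The polyhedra $G=\{x\ge0\mid x_3\le1\}$ and $Q=\{x\mid x_1\le0,\ x_2\ge0,\ bx_3\ge1\}$ satisfy $C\subset G\subset C[a]$ and $X\subset Q\subset X[b]$. Since $G+N$ and $Q+N$ are closed, $\kappa(C)\le a$ and $\kappa(X)\le b$. Theorem 1(i) now forces
$$\kappa(C)=a,\qquad\kappa(X)=b,\qquad z^*v^*=\kappa(C)\kappa(X).$$

## 3. Necessity of the Qualifications

A *partner* of a unit ball is a polyhedral constraint set. A *partner* of a constraint set is a polyhedral unit ball. A set $S$ and a partner together define programs P and D. If $(x,y)$ is admissible for $S$, a partner is *compatible* with $(x,y)$ when the pair is admissible for it too. Positive multiples of $x$ and $y$ are then strongly feasible.

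**Theorem 2.** Let $S$ be a unit ball or a constraint set. In (i) and (ii), let $(x,y)$ be admissible for $S$.

(i) $\kappa(S;x,y)$ is the supremum of $z^*v^*$ over compatible partners.

(ii) $S$ is $1$-closed at $(x,y)$ if and only if, for every compatible partner, $z^*v^*=1$ and P has an optimal solution.

(iii) $S$ has the ray property if and only if, for every partner, $z^*=\infty$ implies $v^*=0$.

(iv) Consider the statement that, for every partner, $v^*=\infty$ implies that P has a feasible point of value zero. If $S$ is the unit ball of $f$, it holds if and only if $\operatorname{dom}f^\circ$ is polyhedral. If $S$ is a constraint set, it holds if and only if $S$ has the ray property.

PROOF: Polyhedra have the projection property, and the polar of a polyhedral gauge has a polyhedral domain. Thus Theorem 1 gives the upper bound on $z^*v^*$ in (i) and the sufficiency of the conditions in (ii)–(iv). We prove the converses.

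(i), (ii). Fix $N,w,t$ as in (1), and put $Q=[w,tx]+N$. The function $y^T(\cdot)$ is bounded on $Q$ and has a positive minimum there. If $S=C$, take the partner $\hat Q$. If $S=X$, take the partner $G=\operatorname{conv}\{0,w,tx\}+N$. Both are compatible with $(x,y)$.

In either case the partner is invariant under translation by $N$, so every strongly feasible dual point $\eta$ is orthogonal to $N$. The point $w$ lies both in the partner and in $\operatorname{cl}(S+N)$. Hence $\eta^Tw$ is at least $1$ and at most the dual objective value of $\eta$. It follows that
$$v^*\ge1.\tag{5}$$

We claim that (1) holds if P has a feasible point of value at most $\alpha$. For $S=C$, such a point can be scaled down into $Q\cap\alpha C$, which gives (1). For $S=X$, it has the form $\alpha\mu p+h\in X$, with $p\in[w,tx]$, $h\in N$ and $0\le\mu\le1$. Since $N$ misses $X$, we have $\mu>0$. Dividing by $\mu$ gives $\alpha p\in X+N$, which is again (1).

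If $\alpha$ exceeds the supremum in (i), then $z^*<\alpha$ by (5), and the claim applies. Under the condition in (ii), $z^*\le1$ is attained, and the claim applies with $\alpha=1$.

(iii) for $S=C$. Let $w\in\operatorname{cl}(C+N)$; we may assume $w\notin N$. For the partner $\widehat{w+N}$, the argument for (5) gives $v^*\ge1$. Hence $z^*<\infty$, which means that $w\in\operatorname{cone}C+N$.

(iii) and (iv) for $S=X$. Let $N$ miss $X$, and let $w\in\operatorname{cl}(X+N)$. Take the partner $G=\mathbb R_+w+N$. Again $v^*\ge1$. The dual objective takes only the values $0$ and $\infty$, so $v^*=\infty$. Either assumed implication then yields $sw+h\in X$ with $s\ge0$ and $h\in N$. Since $N$ misses $X$, we have $s>0$, and so $w\in\operatorname{cone}X+N$.

(iv) for $S=C$. Let $Z=\{x\mid f(x)=0\}$, so that $\operatorname{dom}f^\circ\subset Z^\circ$. Let $w\in\operatorname{cl}(Z+N)$ with $w\notin N$, and take the partner $\widehat{w+N}$. A strongly feasible $\eta$ would lie in $Z^\circ\cap N^\perp$ and satisfy $\eta^Tw\ge1$, which is impossible. Thus $v^*=\infty$, and the assumption gives $w\in Z+N$. Every $Z+N$ is therefore closed, and $Z$ is polyhedral by (A5).

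Finally, let $0\ne\eta\in Z^\circ$. The partner $\{x\mid\eta^Tx\ge1\}$ misses $Z$, so its dual value is finite. Its antipolar is $\{s\eta\mid s\ge1\}$, whence $f^\circ(\eta)<\infty$. Thus $\operatorname{dom}f^\circ=Z^\circ$, which is polyhedral. ∎

Part (iv) is a relative of the characterizations of polyhedral cones in [13] and [9].

**Corollary 1.** For every admissible pair, $\kappa(S;x,y)=\kappa(S^\#;y,x)$. In particular, $\kappa(C)=\kappa(C^\circ)$ and $\kappa(X)=\kappa(X')$.

PROOF: The operation $\#$ interchanges P and D. It maps the compatible partners of $S$ onto those of $S^\#$. Apply Theorem 2(i). ∎

**Corollary 2.** Fix one of the statements (F1), (F2), (F3), or the statement that $z^*v^*=1$ whenever both values are finite. Suppose it holds for $f$ with every polyhedral constraint set, and for $X$ with every polyhedral gauge. Then it holds for $f$ with $X$.

PROOF: Theorem 2, applied as needed to $C$, $X$, $C^\circ$ and $X'$, supplies the hypotheses of the corresponding parts of Theorem 1. ∎

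Thus Theorem 1 is maximal, in a sense suggested by Klee's separation theorems [7]. Suppose one of these statements holds for all $f$ in one class and all $X$ in another, and both classes include the polyhedral cases. Then that assertion is an instance of Theorem 1.

The projection qualification on $f$ cannot be weakened if (F1), (F2) and (F3) are required *together* for all polyhedra. To see this, let $w\in\operatorname{cl}(C+N)\setminus N$ and take the partner $\widehat{w+N}$, for which $v^*\ge1$. The three statements imply that either $z^*=0$, or $z^*\le1$ is attained. In both cases $w\in C+N$. The same argument applies to $C^\circ$.

Polyhedrality of $X$, however, is not needed.

**Example 2.** Let $U$ be a nonempty compact convex set of strictly positive vectors, and let
$$X=\{x\ge0\mid c^Tx\ge1\text{ for all }c\in U\}.$$
This is the antipolar of the constraint set $U+\mathbb R^n_+$, so $X'=U+\mathbb R^n_+$. Also $X=E+\mathbb R^n_+$, where $E=\{x\ge0\mid\min_{c\in U}c^Tx=1\}$ is compact. The sum of a compact set and a polyhedral cone has closed linear images. Hence (F1)–(F3) hold for this $X$ and every gauge satisfying the projection qualification.

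## 4. Applications

### A. Composite Gauges

A convenient upper bound for $\kappa(C)$ is
$$\pi(f)=\pi(C)=\inf\{\alpha\ge1\mid\operatorname{cl}(C+N)\subset\alpha C+N\text{ for all }N\}.$$
Equivalently, the condition is $\operatorname{cl}(AC)\subset\alpha AC$ for all linear maps $A$. If $\pi(C)<\infty$, then $C$ has the ray property.

**Theorem 3.** Let $f,g$ be closed gauges with unit balls $C,G$, and let $A$ be a linear map of suitable dimensions.

(i) $\pi(f^\circ)=\pi(f)$.

(ii) $\pi(f)=1$ if either $C$ or $C^\circ$ has the projection property. This includes all finite gauges and all closed gauges that vanish only at the origin.

(iii) If $g\le f\le cg$ with $1\le c<\infty$, then $\pi(f)\le c\,\pi(g)$.

(iv) $\pi(\operatorname{cl}AC)\le\pi(C)$ and $\pi(f\circ A)\le\pi(f)$.

(v) $\pi(f+g)$ and $\pi(\max\{f,g\})$ are at most $\max\{\pi(f),\pi(g)\}$.

PROOF: (i) By symmetry it suffices to show that $\pi(f^\circ)\le\pi(f)$. Let $\alpha'>\alpha>\pi(f)$, and let $\eta\in\operatorname{cl}(C^\circ+L)$ with $\eta\notin L$. Choose $w\in L^\perp$ with $\eta^Tw=1$, and put $N=L^\perp\cap\eta^\perp$.

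Since $\eta^Tp\le1$ for $p\in C\cap L^\perp$, the point $\alpha'w$ is not in $\alpha C+N$. Hence it is not in $\operatorname{cl}(C+N)$, whose polar is $C^\circ\cap N^\perp$. Some $\xi\in C^\circ\cap N^\perp$ therefore has $s=\xi^Tw>1/\alpha'$. As $N^\perp=L+\mathbb R\eta$, we have $\xi\in s\eta+L$. Thus $\eta\in\alpha'C^\circ+L$, as required.

(ii) This follows from (i). In the two special cases, $C^\circ$ and $C$ respectively are compact.

(iii) Use $C\subset G\subset cC$.

(iv) For $\alpha>\pi(C)$ and any linear map $B$,
$$\operatorname{cl}(B\operatorname{cl}AC)=\operatorname{cl}(BAC)\subset\alpha B\operatorname{cl}AC.$$
This proves the first inequality. The second follows from it and (i), because the unit ball of $f\circ A$ is the polar of $\operatorname{cl}(A^TC^\circ)$.

(v) First consider $F(p,q)=\max\{f(p),g(q)\}$, with unit ball $K=C\times G$. Let $\alpha>\max\{\pi(f),\pi(g)\}$ and $w\in\operatorname{cl}(K+N)$. Let $m$ be the infimum of $F$ on $w+N$. We show that $m\le\alpha$, which gives $\pi(F)\le\alpha$.

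Choose a product subspace $L=L_1\times L_2$ of largest dimension such that $F\ge m$ on $w+N+L$. We have
$$\operatorname{cl}(K+L)=\operatorname{cl}(C+L_1)\times\operatorname{cl}(G+L_2)\subset\alpha K+L.$$
If $\operatorname{cl}(K+L)$ meets $w+N+L$, then $m\le\alpha$. Otherwise Lemma 2 gives a recession direction $(d,e)\notin L$ of $\operatorname{cl}(K+L)$ that lies in $N+L$. Put $L'=(L_1+\mathbb Rd)\times(L_2+\mathbb Re)$.

Let $(p,q)\in w+N+L'$ with $F(p,q)<\infty$. Then $(p+sd,\,q+s'e)\in w+N+L$ for some $s,s'$. Adding a multiple of $(d,e)$, we may assume $s,s'\ge0$. The convex function $f_1=\inf_{h\in L_1}f(\cdot+h)$ is at most $\alpha(f(p)+1)$ on $p+\mathbb R_+d$, so it is nonincreasing there. Similarly, $g_1=\inf_{h\in L_2}g(\cdot+h)$ is nonincreasing on $q+\mathbb R_+e$. Hence
$$m\le\max\{f_1(p+sd),\,g_1(q+s'e)\}\le F(p,q).$$
This contradicts the choice of $L$, and proves the bound for $F$.

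The gauge $f(p)+g(q)$ is the polar of $\max\{f^\circ(\eta),g^\circ(\xi)\}$, so by (i) it satisfies the same bound. Now compose both gauges with $x\mapsto(x,x)$ and use (iv). ∎

Consequently $\pi=1$ for every gauge built from those in (ii) by finitely many sums, maxima, polars and linear substitutions.

### B. Explicit Duals for Nonlinear Constraints

Let $M$ be a matrix and $B$ a nonempty closed convex set with $0\notin B$. Consider
$$z^*=\inf\{f(x)\mid Mx\in B\},\qquad v^*=\inf\{f^\circ(M^T\lambda)\mid\lambda\in B'\}.\tag{6}$$

**Theorem 4.** If $B$ has the projection property and $\pi(f)<\infty$, then for every $M$,
$$1/v^*\le z^*\le\pi(f)/v^*,$$
including the cases $v^*=0$ and $v^*=\infty$. If $C$ also has the projection property and $0<z^*<\infty$, then $z^*$ is attained.

PROOF: Let $F(x,s)=f(x)$ if $s=Mx$, and $F(x,s)=\infty$ otherwise. Let $T=\mathbb R^n\times B$ and $X=\hat T$. Then $F^\circ(\eta,\lambda)=f^\circ(\eta+M^T\lambda)$ and $X'=\{0\}\times B'$. So (6) is the pair P, D for $F$ and $X$.

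The unit ball of $F$ is a closed linear image of $C$, so $\pi(F^\circ)=\pi(F)\le\pi(f)$. In particular, the unit balls of $F$ and $F^\circ$ have the ray property. By (A4) and Remark 3(a), $X$ has the ray property and is $1$-closed at every admissible pair.

The set $X'$ has the ray property too. Indeed, let $G$ be a partner of $X$ whose dual value is $\infty$. By Lemma 1, $uG$ is at distance zero from $X$ for every $u>0$. Since $0\in G$, scaling down shows that it is at distance zero from $T$. The set $uG-T$ is closed by (A4), so $uG$ meets $T$. The primal value for this partner is thus $0$, and Theorem 2(iii) applies to $X'$.

Now Theorem 1(i) gives the bound when both values are finite. Theorem 1(iii) and its dual form cover the other cases. If $C$ has the projection property, so does the unit ball of $F$, and Theorem 1(ii) gives attainment. ∎

When both $C$ and $B$ have the projection property, Theorem 4 can also be deduced directly from Klee's result (A4) and Lemma 1. The general case goes further, even for linear constraints and $\pi(f)=1$.

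**Example 3.** Let $g$ be the finite gauge with unit ball
$$\{p\in\mathbb R^2\mid p_1<2,\ p_2<2,\ (2-p_1)(2-p_2)\ge1\}.$$
For fixed $p_1>0$, the infimum of $g(p)$ over $p_2$ is $p_1/2$ and is not attained. Also $g^\circ(s,0)=2s$ for $s\ge0$. By Theorem 3, $f(p,q)=g(p)+g^\circ(q)$ has $\pi(f)=1$, so it has no gap over any polyhedron.

Take the constraints $p_1\ge2$ and $q=(\tfrac12,0)$. Then $z^*=2$ is not attained. The dual is
$$\text{minimize }\max\{2s,\,g(\xi)\}\quad\text{subject to }s\ge0,\ \ 2s+\xi_1/2\ge1,$$
and $v^*=\tfrac12$. This is not attained either, since $2s\le\tfrac12$ forces $\xi_1\ge1$ and hence $g(\xi)>\tfrac12$. The gauge duality theorems of [1, 4, 5] quoted in the introduction each yield a solution of at least one program, so none covers this instance.

Freund [4, Section 3] asks when a nonlinear gauge dual has a finite explicit description with a multiplier for each primal constraint. Such duals are developed in [1, 5] for constraints given by a gauge. Theorem 4 supplies a further class, for which no constraint qualification is needed.

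Let $g_1,\dots,g_m$ be convex polynomials, not all nonpositive at the origin, and consider
$$\text{minimize }f(x)\quad\text{subject to }g_i(x)\le0,\quad i=1,\dots,m.$$
Take $Mx=(x,0)$ and $B=\{(s,t)\mid g_i(s)\le t_i\text{ for all }i\}$. By (A6), $B$ has the projection property. The dual in (6) is
$$\text{minimize }f^\circ(y)\quad\text{subject to }\lambda\ge0,\qquad\inf_s\Big\{y^Ts+\sum_i\lambda_ig_i(s)\Big\}\ge1.$$
For convex quadratics $g_i(s)=\tfrac12s^TQ_is-a_i^Ts+b_i$, the last constraint becomes
$$\begin{pmatrix}\sum_i\lambda_iQ_i&y-\sum_i\lambda_ia_i\\ \big(y-\sum_i\lambda_ia_i\big)^T&2(b^T\lambda-1)\end{pmatrix}\succeq0.$$
When every $Q_i=0$, this reduces to Freund's linear dual. In all cases $z^*=1/v^*$ whenever $\pi(f)=1$, whether or not the constraints are feasible.

## Appendix: Separation and Projection Theorems

All sets below are nonempty and lie in finite-dimensional spaces.

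**(A1)** [11, Theorem 11.4]. Two convex sets at positive distance can be strongly separated by a hyperplane.

**(A2)** [11, Theorem 8.2]. If $S$ is closed and convex, $p_k\in S$, $t_k\downarrow0$ and $t_kp_k\to d$, then $d$ is a recession direction of $S$.

**(A3)** [11, Theorem 9.1]. Let $S$ be closed and convex. If every recession direction $d\in N$ of $S$ satisfies $S+\mathbb Rd=S$, then $S+N$ is closed.

**(A4)** (Klee [6]; in this form, [9, Theorem 1 and Corollary 2]). A finite Cartesian product of convex sets with the projection property has that property. In particular, the difference of two such sets is closed.

**(A5)** (Mirkil [10]). A closed convex cone with the projection property is polyhedral.

**(A6)** (Belousov and Klatte [2]; see also [9, Corollary 3]). A convex polynomial that is bounded below on a set defined by finitely many convex polynomial inequalities attains its infimum there. Applying this to $\|Ax-w\|^2$ shows that such a set has the projection property.
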